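# A trace obstruction to Pyragas control and its removal near Hopf points of symmetrically coupled Van der Pol oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For eight Van der Pol oscillators coupled as a cube, Balanov, Hooton, Krawcewicz and Rachinskii stabilized nine of the eleven unstable types of Hopf branches at every coupling strength, one type at bounded coupling only, and one not at all. We show that at strong coupling this division is governed by the sign of a trace. If the $n$-dimensional system $\dot y=Ay+K(y(t-\tau)-y(t))$ is stable, then $\tau\operatorname{tr}A\le 102\,n^4$, whatever the gain matrix $K$. Conversely, a cyclic matrix of negative trace can be stabilized with any prescribed delay, subject only to the known resonance and parity conditions. For the cube, consider gains independent of the bifurcation parameter and delays of bounded length. At strong coupling, no such gains that commute with the symmetry of the branch stabilize either exceptional type near onset. If the gains may break this symmetry, an explicit control with one delay stabilizes each of the 55 unstable branches near onset, at every positive coupling.

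## 1. Introduction

The method of Pyragas [1] adds to a differential equation the feedback $\mathcal K(X(t-T)-X(t))$, which vanishes on solutions of period $T$. In a symmetric system one can use instead terms $\mathcal K(hX(t-\theta T)-X(t))$, where $(h,\theta)$ is a spatio-temporal symmetry of the target [2, 3], or sums of such terms [4]. Near a Hopf point, the choice of gains leads to linear equations of the form

$$\dot y=Ay+K\big(\chi\, y(t-\tau)-y(t)\big),\qquad |\chi|=1.\tag{1}$$

The delay $\tau$ is dictated by the target, and only $K$ is at our disposal.

Balanov, Hooton, Krawcewicz and Rachinskii [5] applied this method to a cube of Van der Pol oscillators with coupling strength $a>0$. They used a scalar gain, so that the characteristic function factorizes. Nine of the eleven unstable symmetry types are then stabilized for every $a$. For the type ${}^+\mathbb Z_3^t$ their stability domain is bounded in the $a$-direction, and for the type ${}^+D_3$ the control fails. It is natural to ask how much more can be achieved with gain matrices.

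Two restrictions on (1) are known to hold for all gains: resonant eigenvalues cannot be moved, and for $\chi=1$ there is the odd-number limitation (see [6]). If the delay may be taken short, essentially only the second remains [7]. For a prescribed delay, upper bounds on the product of the delay and the growth rate have been found for scalar or rotational gains and for low-dimensional models [8–11]. Positive results for general systems assume that the noncritical Hopf spectrum is stable [12], or that the unstable multipliers lie in a bounded range [13]. Symmetry has also been used to enlarge the control regions in rings of Stuart–Landau oscillators [14]. We know of no earlier bound covering all gain matrices in all dimensions, and of no general result stabilizing arbitrarily strong instabilities in (1) at a fixed delay.

In this paper we prove results of both kinds. The relevant quantity turns out to be the trace of $A$. A positive trace bounds the admissible delay for all gains (Theorem 3.1). If $A$ is cyclic and its trace is negative, the two classical restrictions are the only ones, however large the unstable eigenvalues are (Theorem 3.2). The same sign condition appears in vibrational control [15], where the mechanism is different.

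In the cube, ${}^+D_3$ and ${}^+\mathbb Z_3^t$ are exactly the types that have a symmetry block of positive trace. Hence gains that respect their symmetry must fail at strong coupling (Theorem 3.3). A gain that breaks the symmetry can link this block to a mode that is damped without delay, and so change the sign of the trace. This stabilizes every branch near onset for every $a>0$ (Theorem 3.4).

Section 2 describes the networks and their branches. Section 3 states the results, Section 4 proves them, and Section 5 contains conclusions. The data for the cube are computed in the Appendix.

## 2. Uncontrolled system

Consider the network

$$\ddot x=(\alpha-x^2)\dot x-x+\frac a2\,\mathcal B\dot x,\qquad x\in W=\mathbb R^\ell,\quad a>0.\tag{2}$$

Products are taken componentwise, and $\mathcal B$ is a real symmetric matrix. With $X=(x,\dot x)\in W\oplus W$, we write (2) as $\dot X=F(\alpha,X)$. The system is equivariant under the group $G$ of signed permutation matrices commuting with $\mathcal B$. In [5], $\mathcal B+3I$ is the adjacency matrix of the cube and $G=\mathbb Z_2\times O_4$.

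Fix an eigenvalue $\mu$ of $\mathcal B$, and put $\alpha_o=-a\mu/2$ and $C=(\mathcal B-\mu I)/2$. The linearization of (2) at the origin is

$$\ddot x=(\alpha-\alpha_o+aC)\dot x-x.$$

Let $H<G$ contain $-I$, and let $\varphi:H\to\mathbb R/\mathbb Z$ be a homomorphism with $\varphi(-I)=1/2$. We assume throughout that this pair is *axial*, meaning that

$$\dim_{\mathbb C}\{\psi\in\mathbb C^\ell:\ C\psi=0,\ \ h\psi=e^{2\pi i\varphi(h)}\psi\ \text{ for all }h\in H\}=1.\tag{3}$$

The following fact is standard. For the cube it is proved in [5].

**Theorem 2.1.** *A branch $x_\alpha$ of $T_\alpha$-periodic solutions with $hx_\alpha(t-\varphi(h)T_\alpha)=x_\alpha(t)$, $h\in H$, bifurcates from zero at $\alpha_o$. Its amplitude $r$ satisfies $\alpha-\alpha_o=cr^2+O(r^4)$ with $c>0$. The period extends analytically across $\alpha_o$, and $T_{\alpha_o}=2\pi$.*

*Proof.* Apply the Lyapunov–Schmidt reduction to periodic functions with the given symmetry [16]. Let $\psi$ be a unit vector in (3), and write $x=r\operatorname{Re}(e^{i\omega t}\psi)+O(r^3)$. The reduced equation is analytic in $(\alpha,\omega,r^2)$ and reads

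$$1-\omega^2-i\omega\Big(\alpha-\alpha_o-\frac{r^2}{4}\sum_j|\psi_j|^4\Big)+O(r^4)=0.$$

The implicit function theorem gives the result. ∎

Let $H_0=\ker\varphi$, and let $W_0\subset W$ be its fixed-point space. The group $\varphi(H)$ has even order $q$. Choose $g\in H$ with $\varphi(g)=1/q$. The complexification of $W_0$ splits into eigenspaces $W_\chi$ of $g$, each of which is invariant under $C$. Since $g^{q/2}=-I$ on $W_0$, the eigenvalue $\chi=1$ does not occur. Put

$$d_\chi=\dim_{\mathbb C}W_\chi,\qquad \sigma_\chi=\operatorname{tr}(C|W_\chi).$$

At $\alpha_o$, the Jacobian of $F$ on $V_\chi=W_\chi\oplus W_\chi$ has trace $a\sigma_\chi$. Table 1 gives these data for the cube.

**Table 1.** The unstable branches of the cube.

| Type | Eigenvalues of $C$ on $W_0$ | Positive traces | Stabilized in [5] for |
|---|---|---|---|
| ${}^-D_4^z,\ {}^\pm D_2^d,\ {}^+D_4^d,\ {}^-S_4^-$ | $0$ | none | all $a$ |
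| ${}^\pm\mathbb Z_4^c$ | $0,0$ | none | all $a$ |
| ${}^-D_3^z$ | $0,-2$ | none | all $a$ |
| ${}^-\mathbb Z_3^t$ | $0,0,0,-2$ | none | all $a$ |
| ${}^+\mathbb Z_3^t$ | $2,0,0,0$ | $\sigma_{-1}=2$ | bounded $a$ |
| ${}^+D_3$ | $2,0$ | $\sigma_{-1}=2$ | no $a$ |

## 3. Main Results

We begin with two statements on linear equations. Such an equation is called *stable* if all its characteristic roots have negative real part.

**Theorem 3.1.** *Let $A_0,\dots,A_N$ be complex $n\times n$ matrices, $N\ge1$, and let $\tau>0$. Suppose that $\dot y=\sum_k A_ky(t-k\tau)$ has no characteristic root with positive real part. Then*

$$\tau\operatorname{Re}\operatorname{tr}\sum_{k=0}^N A_kz^k\le 102\,n^4N^2\qquad\text{whenever }|z|=1.$$

*In particular, if $\tau\operatorname{Re}\operatorname{tr}A>102\,n^4$, then (1) has a root with positive real part for every $K$.*

Recall that a matrix is *cyclic* if its minimal and characteristic polynomials coincide, as happens when its eigenvalues are simple. The resonant set of (1) is

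$$\Lambda=\{\lambda:\ e^{\lambda\tau}=\chi\}\subset i\mathbb R.$$

**Theorem 3.2.** *Let $A$ be cyclic with $\operatorname{Re}\operatorname{tr}A<0$, and let $\tau>0$ be arbitrary.*

*(i) Some complex $K$ makes (1) stable if and only if $A$ has no eigenvalue in $\Lambda$.*

*(ii) Let $A$ and $\chi$ be real. Some real $K$ makes (1) stable if and only if $A$ has no eigenvalue in $\Lambda$ and, in the case $\chi=1$, $\det(-A)>0$.*

We return to (2). A *control of order $N\ge1$* is a control from the class of [4] of the form

$$\dot X=F(\alpha,X)+\sum_{k=0}^N\ \sum_{h\in g^kH_0}\mathcal K_{k,h}\big(hX(t-kT_\alpha/q)-X(t)\big).\tag{4}$$

The real matrices $\mathcal K_{k,h}$ may depend on $a$, but not on $t$ or $\alpha$. Each control term vanishes on $x_\alpha$. The control *stabilizes the branch* if $x_\alpha$ is orbitally asymptotically stable in (4) for all $\alpha$ in some interval $(\alpha_o,\alpha^*)$. The gains are *equivariant* if they commute with $H$. The controls of [5] have order one and equivariant gains.

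**Theorem 3.3.** *(i) Suppose that $\sigma_\chi>0$ for some $\chi$, and that*

$$a>260\,q\,d_\chi^4N^2/\sigma_\chi .$$

*Then under every control of order $N$ with equivariant gains, $x_\alpha$ is unstable for all $\alpha$ close enough to $\alpha_o$.*

*(ii) Suppose that for each $\chi$ either $C|W_\chi$ has no positive eigenvalue, or its nonzero eigenvalues are simple and $\sigma_\chi<0$. Then for every $a>0$ some control of order one with equivariant gains stabilizes the branch.*

**Theorem 3.4.** *Suppose that $C|W_0$ has at most $\ell-\dim W_0$ positive eigenvalues, counted with multiplicity. Then for every $a>0$ the branch is stabilized by a control of order one that enters only the equation for $\ddot x$. The control is given by (11) below.*

Table 1 and the Appendix now give the following.

**Corollary 3.5.** *For every $a>0$, each of the 55 unstable branches of the cube listed in [5] is stabilized by a control of order one. No control of order $N$ with equivariant gains stabilizes a branch of type ${}^+D_3$ if $a>4160N^2$, or a branch of type ${}^+\mathbb Z_3^t$ if $a>12480N^2$.*

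**Remark 3.6.** In [5] the failure for ${}^+D_3$ is attributed to a group-theoretic obstruction at $a=0$, which is conjectured to persist for weak coupling. By Corollary 3.5, it does not persist once the gain matrices are unrestricted. We make no claim about scalar gains at weak coupling.

**Remark 3.7.** The hypothesis of Theorem 3.4 cannot be omitted. Let $\mathcal B$ have simple spectrum and take $H=\{\pm I\}$. All gains are then equivariant, and $2\sigma_{-1}=\operatorname{tr}\mathcal B-\ell\mu$. If $\alpha_o$ is less than the mean of the $\ell$ Hopf points, a control of order one stabilizes the branch for every $a$. If $\alpha_o$ is greater than this mean, all controls of any fixed order fail for large $a$.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

Rescale time so that $\tau=1$, and put $m=nN$. The polynomial $\det(\lambda I-\sum A_kz^k)$ has the form

$$D(\lambda,z)=\lambda^n-s(z)\lambda^{n-1}+\cdots,\qquad \deg_zD\le m,\tag{5}$$

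where $s(z)$ is the trace in question. We show that every polynomial (5) with $D(\lambda,e^{-\lambda})\ne0$ for $\operatorname{Re}\lambda>0$ satisfies

$$\operatorname{Re}s(1)\le 51\,n^2m(m+1).\tag{6}$$

The theorem follows by applying (6) to $D(\lambda-i\phi,e^{i\phi}z)$ for real $\phi$.

It suffices to prove (6) for arbitrarily small perturbations of $D$. After passing to $D(\lambda+\varepsilon,e^{-\varepsilon}z)$, we may assume that $|D(\lambda,e^{-\lambda})|$ has a positive lower bound on $\operatorname{Re}\lambda\ge0$. Next subtract a small generic constant. By Sard's theorem, we may then also assume that:

- zero is a regular value of $(\omega,\theta)\mapsto D(i\omega,e^{i\theta})$;
- neither $D(\lambda,1)$ nor $p(\lambda):=D(\lambda,0)$ vanishes on $i\mathbb R$.

Define the reflected polynomial and the set of exceptional frequencies by

$$D^*(\lambda,z)=(-1)^nz^m\,\overline{D(-\bar\lambda,1/\bar z)},\qquad \Omega=\{\omega\in\mathbb R:\ D(i\omega,z)=0\text{ for some }|z|\le1\}.$$

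**Step 1. The set $\Omega$ is short.** This is a form of the classical count of stability switches (cf. [17]).

Let $(\omega_l,\theta_l)$, $l=1,\dots,L$, be the zeros of $D(i\omega,e^{i\theta})$ on the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, and let $\epsilon_l=\pm1$ be their local degrees. On the cylinder, $D^*=(-1)^nz^m\overline D$. By regularity, these points are therefore nondegenerate common zeros of $D$ and $D^*$ in $\mathbb C^2$. Both polynomials have bidegree at most $(n,m)$, so Bézout's bound for isolated zeros gives $L\le2nm$.

Let $\kappa(\omega)$ be the number of zeros of $D(i\omega,\cdot)$ in the open unit disc. It vanishes for large $|\omega|$, and the $l$-th point contributes a jump $\epsilon_l$ at $\omega_l$. Hence $\Omega$ is a finite union of compact intervals and points, and

$$|\Omega|\le\int\kappa\,d\omega=\Big|\sum_l\epsilon_l\omega_l\Big|.$$

Now consider $\Delta=D(i\omega,e^{i\theta})/(1+i\omega)^n$ on the whole $(\omega,\theta)$-plane. It tends to $1$ as $|\omega|\to\infty$, uniformly in $\theta$. By the argument principle in the right half-plane, its winding number is zero along the line $\theta=-\omega$. Along the line $\theta=0$ it is at most $n$ in modulus.

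These two lines bound two oppositely oriented wedges. The difference of the winding numbers is thus $\pm\sum\epsilon_lk_l$, where $k_l$ is the number of lifts of $(\omega_l,\theta_l)$ between the lines, taken with the sign of $\omega_l$. Since $|k_l-\omega_l/2\pi|\le1$, we obtain

$$|\Omega|\le2\pi(n+L)\le6\pi nm.\tag{7}$$

**Step 2. An estimate for the zeros in $z$.** Let $Q(\lambda,z)$ be a polynomial such that

$$\deg_\lambda Q\le n,\qquad Q(\lambda,0)=p(\lambda),\qquad Q(i\omega,z)\ne0\ \text{ for }\omega\notin\Omega,\ |z|<1.\tag{8}$$

Put $f_\theta(\lambda)=Q(\lambda,e^{i\theta})/p(\lambda)$. By Jensen's formula,

$$u_Q(\lambda):=\frac1{2\pi}\int_0^{2\pi}\log|f_\theta(\lambda)|\,d\theta=\sum_{Q(\lambda,z)=0,\ |z|<1}\log\frac1{|z|}.$$

In particular $u_Q\ge0$, and $u_Q(i\omega)=0$ for $\omega\notin\Omega$. Let $\gamma_j$ be the real parts of the zeros of $p$ in the right half-plane, repeated according to multiplicity. We claim that

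$$u_Q(\lambda)\le\sum_j\log\frac{\gamma+\gamma_j}{|\gamma-\gamma_j|}+\frac{48n^2m}{\gamma},\qquad\gamma=\operatorname{Re}\lambda>0.\tag{9}$$

Let $I$ be a compact interval, let $\zeta\in\mathbb C$, and put $c=\max_{\omega\in I}\log|i\omega-\zeta|$. On $I$ we have

$$0\le c-\log|i\omega-\zeta|\le\log\Big(1+\frac{|I|}{|\omega-\operatorname{Im}\zeta|}\Big).$$

The integral of the right side over $I$ is at most

$$2\int_0^{|I|/2}\log(1+|I|/t)\,dt=|I|\log(27/4)<2|I|.$$

Suppose that $|I\cap\Omega|=|I|/2$. The numerator and denominator of $f_\theta$ have at most $2n$ linear factors in total. Constants cancel in the following difference, so

$$\int_{I\cap\Omega}\log|f_\theta(i\omega)|\,d\omega-\int_{I\setminus\Omega}\log|f_\theta(i\omega)|\,d\omega\le4n|I|.$$

This holds except for the finitely many $\theta$ with $f_\theta\equiv0$. Averaging over $\theta$ gives $\int_Iu_Q(i\omega)\,d\omega\le4n|I|$.

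Up to finitely many points, $\Omega$ is covered by nonoverlapping intervals $I$ of this kind. To construct them, start at the left end of the first nondegenerate interval of $\Omega$, extend to the right until the density of $\Omega$ falls to $1/2$, and repeat. The total length is $2|\Omega|$. Thus, by (7),

$$\int_{\mathbb R}u_Q(i\omega)\,d\omega\le8n|\Omega|\le48\pi n^2m.$$

Multiply $f_\theta$ by the Blaschke product formed from the zeros of $p$ in the right half-plane. The result is analytic there and bounded uniformly in $\theta$. Its log-modulus is therefore at most the Poisson integral of $\log|f_\theta(i\omega)|$. The $j$-th Blaschke factor has modulus at least $|\gamma-\gamma_j|/(\gamma+\gamma_j)$, and the Poisson kernel is at most $1/(\pi\gamma)$. Averaging over $\theta$ proves (9).

**Step 3. Each $\gamma_j$ is at most $27nm$.** Let $\gamma_*$ be the largest $\gamma_j$, and let $\gamma\in(0,\gamma_*)$ differ from all the $\gamma_j$. Note that $Q=D$ satisfies (8).

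Suppose that $u_D<\gamma$ on the whole line $\operatorname{Re}\lambda=\gamma$. Then on this line all zeros of $D(\lambda,\cdot)$ have modulus greater than $e^{-\gamma}$. Hence $D(\lambda,te^{-\lambda})\ne0$ there for $0\le t\le1$. The zeros of these functions in $\operatorname{Re}\lambda>\gamma$ stay bounded, so their number does not depend on $t$. This number is positive at $t=0$ and zero at $t=1$, a contradiction.

The right side of (9) is therefore at least $\gamma$. Multiply this inequality by $\gamma$ and integrate over $(0,\gamma_*)$. We have

$$\int_0^{\gamma_*}\gamma\log\frac{\gamma+\gamma_j}{|\gamma-\gamma_j|}\,d\gamma\le\gamma_*^2\int_0^\infty\log\frac{t+1}{|t-1|}\,\frac{dt}t=\frac{\pi^2}2\gamma_*^2<5\gamma_*^2 .$$

It follows that $\gamma_*^2\le15n\gamma_*+144n^2m$, and hence $\gamma_*\le27nm$.

**Step 4. The trace.** Take $Q=D-zD^*$. This choice is suggested by the theory of polynomials without zeros on a face of the bidisk [18].

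For $\omega\notin\Omega$, the function $D^*(i\omega,z)/D(i\omega,z)$ is analytic on $|z|\le1$ and has modulus one on $|z|=1$. Hence $|zD^*|<|D|$ for $|z|<1$, and $Q$ satisfies (8). As $\lambda\to\infty$,

$$\lambda^{-n}Q(\lambda,z)=1-z^{m+1}-\frac{s(z)+z^{m+1}\overline{s(1/\bar z)}}{\lambda}+O(\lambda^{-2}).$$

By the implicit function theorem, $Q(\lambda,\cdot)$ has a zero

$$z(\lambda)=1-\frac{2\operatorname{Re}s(1)}{(m+1)\lambda}+O(\lambda^{-2}).$$

For real $\lambda=\gamma$ we have $\gamma\log(1/|z(\gamma)|)\le\gamma u_Q(\gamma)$. Let $\gamma\to+\infty$ and use (9) and Step 3:

$$\frac{2\operatorname{Re}s(1)}{m+1}\le2\sum_j\gamma_j+48n^2m\le102\,n^2m.$$

This is (6). For the last assertion of the theorem, take $A_0=A-K$, $A_1=\chi K$ and $z=\bar\chi$. ∎

### 4.2. Proof of Theorem 3.2

Put $v(\lambda)=1-\chi e^{-\lambda\tau}$. On $\operatorname{Re}\lambda\ge0$ we have $\operatorname{Re}v\ge0$, with equality exactly on $\Lambda$.

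The characteristic function of (1) is $\det(\lambda I-A+vK)$, and it equals $\det(\lambda I-A)$ on $\Lambda$. In the real case it is real on $\mathbb R$ and positive for large $\lambda$. This proves that the stated conditions are necessary. Their sufficiency rests on the following observation.

**Lemma 4.1.** *Let $\Phi$ be continuous on $\operatorname{Re}\lambda\ge0$, with $\Phi(\lambda)-\lambda\to c$ as $|\lambda|\to\infty$. Suppose that $\operatorname{Re}c>0$ and that $\operatorname{Re}\Phi>0$ on $\Lambda$. Then $\operatorname{Re}(\Phi+Mv)>0$ on $\operatorname{Re}\lambda\ge0$ for all large $M>0$.*

*Proof.* The set where $\operatorname{Re}\Phi\le0$ is compact and disjoint from $\Lambda$. Hence $\operatorname{Re}v$ has a positive lower bound on it. ∎

We treat (i) and (ii) together. In case (ii), all polynomials and matrices below are real.

Cyclic matrices with the same characteristic polynomial are similar. Call a monic polynomial *stabilizable* if such matrices admit a stabilizing $K$. Stability persists under small changes of $A$, so the stabilizable polynomials of a given degree form an open set.

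For $P=\lambda^n+c_1\lambda^{n-1}+\cdots$, put $\delta(P)=\operatorname{Re}c_1$. Call $P$ *admissible* if $\delta(P)>0$, $P$ has no zeros in $\Lambda$, and, in the real case with $0\in\Lambda$, $P(0)>0$. We prove by induction on $n$ that admissible polynomials are stabilizable. For $n=1$, take $K=0$. Let $n\ge2$.

**Step 1. Reduction of the degree.** We show that $P$ is stabilizable if there is a stabilizable monic polynomial $R$ of degree $n-1$ such that

$$\delta(R)<\delta(P),\qquad\operatorname{Re}(P\overline R)>0\ \text{ on }\Lambda.\tag{10}$$

Let $B$ be the companion matrix of $R$, let $\mathbf w$ be a cyclic vector of $B$, and let $K'$ be a stabilizing gain for $B$. As the vector $\mathbf u$ varies, $\mathbf u^T\operatorname{adj}(\lambda I-B)\mathbf w$ runs through all polynomials of degree at most $n-2$. Division with remainder therefore gives

$$P=(\lambda+c)R-\mathbf u^T\operatorname{adj}(\lambda I-B)\mathbf w,\qquad\operatorname{Re}c=\delta(P)-\delta(R)>0.$$

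Put

$$A=\begin{pmatrix}-c&\mathbf u^T\\ \mathbf w&B\end{pmatrix},\qquad K=\begin{pmatrix}M&0\\0&K'\end{pmatrix}.$$

The matrix $A$ has characteristic polynomial $P$, and the first coordinate vector is cyclic for it. On $\operatorname{Re}\lambda\ge0$,

$$\det(\lambda I-A+vK)=\det(\lambda I-B+vK')\,(\Phi+Mv),$$

where $\Phi=\lambda+c-\mathbf u^T(\lambda I-B+vK')^{-1}\mathbf w$. The first factor has no zeros there. On $\Lambda$ we have $\Phi=P/R$, so Lemma 4.1 applies to the second factor.

**Step 2. Construction of $R$.** As in Routh's algorithm, put

$$E(\lambda)=\frac{P(\lambda)-(-1)^n\overline{P(-\bar\lambda)}}{2\delta(P)}.$$

This polynomial is monic of degree $n-1$, and $\delta(E)=0$. On $i\mathbb R$ it satisfies $\operatorname{Re}(P\overline E)=\delta(P)|E|^2$. Let $Z$ be the set of zeros of $E$ in $\Lambda$. For any polynomial $\rho$ of degree at most $n-2$, the quotient $|P\rho|/|E|^2$ is bounded on $\Lambda\setminus Z$.

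**Case 1:** either $|Z|\le n-2$, or we are in the real case and $0\in Z$.

We choose $\rho$ of degree $n-2$, with positive leading coefficient, such that $\operatorname{Re}(P\bar\rho)>0$ on $Z$. If $|Z|\le n-2$, take a monic $\rho$ with $\rho=P$ on $Z$. Otherwise take the Lagrange interpolant of $P$ on $Z$ and add a large positive multiple of $E(\lambda)/\lambda$. This works because $E(\lambda)/\lambda$ vanishes on $Z\setminus\{0\}$ and, like $P$, is positive at $0$.

Put $R=E+\varepsilon\rho$. For small $\varepsilon>0$ we have $0<\delta(R)<\delta(P)$ and

$$\operatorname{Re}(P\overline R)=\delta(P)|E|^2+\varepsilon\operatorname{Re}(P\bar\rho)>0\quad\text{on }\Lambda.$$

Thus (10) holds. These inequalities also show that $R$ is admissible, so it is stabilizable by induction.

**Case 2:** $|Z|=n-1$, and $0\notin Z$ in the real case.

Move each zero of $E$ along $i\mathbb R$ by a small nonzero amount, symmetrically in the real case. This gives a monic polynomial $\widetilde E$ with zeros $i\tilde\omega_j\notin\Lambda$. The gain $I$ stabilizes it, since no factor $\lambda-i\tilde\omega_j+v$ vanishes on $\operatorname{Re}\lambda\ge0$.

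The ratio $\widetilde E/E$ is real on $i\mathbb R$ and has a positive lower bound on $\Lambda\setminus Z$. Hence, on $i\mathbb R$,

$$\operatorname{Re}\big(P\overline{\widetilde E}\big)=\delta(P)\,E\overline{\widetilde E}.$$

This quantity vanishes on $Z$ and exceeds a fixed positive multiple of $|E|^2$ on $\Lambda\setminus Z$. Let $\rho$ be the Lagrange interpolant of $P$ on $Z$. For small $\varepsilon>0$, the polynomial $R=\widetilde E+\varepsilon\rho$ satisfies (10), and it is stabilizable by openness.

In both cases Step 1 completes the induction. ∎

### 4.3. Proof of Theorem 3.3

From now on, $\tau_\alpha=T_\alpha/q$ and $\tau=2\pi/q$.

(i) The space $V_\chi$ is a joint eigenspace of $H$, so equivariant gains preserve it. An element of $g^kH_0$ acts on it as $\chi^k$. At $\alpha_o$, the linearization of (4) restricted to $V_\chi$ is therefore

$$\dot y=A_\chi y+\sum_{k=1}^NK_k\big(\chi^ky(t-k\tau)-y(t)\big),\qquad\operatorname{tr}A_\chi=a\sigma_\chi.$$

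The hypothesis gives $\tau a\sigma_\chi>102(2d_\chi)^4N^2$. By Theorem 3.1 with $z=\bar\chi$, there is a characteristic root with positive real part.

Rescale time so that the period and the delays do not depend on $\alpha$. As $\alpha\to\alpha_o$, the monodromy operator of $x_\alpha$ converges in norm to the time-$2\pi$ map of the linearization at zero. This map has an isolated eigenvalue outside the unit circle. Hence $x_\alpha$ has an unstable Floquet multiplier for $\alpha$ close to $\alpha_o$.

(ii) We use the following lemma, which adapts the argument of [5, 19].

**Lemma 4.2.** *Let $U\subset W_0$ be a subspace invariant under $g$ and $C$, with orthogonal projection $\Pi_U$. Assume that $U\supset W_0\cap\ker C$ and that $C\le0$ on $U$. Let a control of order one consist of the force $\Pi_U(g\dot x(t-\tau_\alpha)-\dot x(t))$, added to $\ddot x$, and of terms that depend on and act on $U^\perp\oplus U^\perp$ only. If the linearization on $U^\perp\oplus U^\perp$ is stable at $\alpha_o$, then the control stabilizes the branch.*

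*Proof.* A joint eigenvector of $C$ and $g$ in the complexification of $U$, with eigenvalues $\beta\le0$ and $\chi$, contributes the characteristic equation

$$\lambda+\lambda^{-1}-(\alpha-\alpha_o)-a\beta+1-\chi e^{-\lambda\tau_\alpha}=0.$$

Let $\alpha=\alpha_o$ and $\operatorname{Re}\lambda\ge0$. Taking real parts forces $\operatorname{Re}\lambda=0$, $\beta=0$ and $\chi=e^{\lambda\tau}$. It follows that $\lambda=\pm i$.

By (3), each of these two roots comes from exactly one such equation. The $\lambda$-derivative there is $2+\tau$, so the roots are simple. Implicit differentiation gives $\operatorname{Re}\lambda'(\alpha_o)=1/(2+\tau)>0$. All other roots have negative real part.

After the delay is normalized by a rescaling of time, the Hopf theorem for retarded equations applies [20, Ch. X]. It gives a unique local branch of periodic orbits. These orbits are asymptotically stable if the branch bifurcates quadratically to the side on which the equilibrium is unstable. Since the control is non-invasive, this branch is $x_\alpha$, and Theorem 2.1 gives the required direction. ∎

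Consider those $\chi$ for which $C|W_\chi$ has a positive eigenvalue. For each of them, let $W'_\chi$ be the range of $C|W_\chi$. Let $U$ be the orthogonal complement in $W_0$ of the real form of $\bigoplus W'_\chi$.

On $W'_\chi\oplus W'_\chi$, the Jacobian is a direct sum of companion matrices of polynomials $\lambda^2-a\beta_j\lambda+1$, with distinct nonzero $\beta_j$. These polynomials are pairwise coprime and have no imaginary zeros. So the Jacobian is cyclic, has no eigenvalue in $\Lambda$, and has trace $a\sigma_\chi<0$.

Since $\chi\ne1$, Theorem 3.2 provides a stabilizing gain $K_\chi$. We take $K_{-1}$ real and $K_{\bar\chi}=\overline{K_\chi}$. Extended by zero, these matrices form a real equivariant gain for the term $gX(t-\tau_\alpha)-X(t)$.

On $W_0^\perp$ use the undelayed force $b|H_0|^{-1}\sum_{h\in H_0}(h\dot x-\dot x)$ with $b>a\|C\|$. On $U$ use the force of Lemma 4.2. All gains are equivariant, and the lemma completes the proof. ∎

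### 4.4. Proof of Theorem 3.4

**Step 1. The control.** Let $U_+\subset W_0$ be the sum of the eigenspaces of $C|W_0$ with positive eigenvalues, and let $U$ be its orthogonal complement in $W_0$. Put $S=aC|U_+$. By hypothesis there is a linear isometric embedding $J:U_+\to W_0^\perp$.

Let $y$ and $w$ be the components of $x$ in $U_+$ and $W_0^\perp$. Put $\eta=J^Tw$ and $w'=w-J\eta$. For $\varepsilon>0$, define the following linear function of $X$, with values in $U_+$:

$$\xi=\dot\eta+(S+3\varepsilon)(S\dot y-y+\eta)+(3\varepsilon^2-1)\dot y+\varepsilon^3y.$$

Add to the right side of (2) the force

$$\Pi_U\big(g\dot x(t-\tau_\alpha)-\dot x\big)+\eta-aC\dot w-\dot w'+J\Big[-2S\dot\eta-\eta+M\big(g\xi(t-\tau_\alpha)-\xi\big)\Big].\tag{11}$$

We check that this is a control of order one. Write $\mathcal E=gX(t-\tau_\alpha)-X(t)$ and $X^\perp=(w,\dot w)$. Since $S$ commutes with $g$, the force (11) is a linear function of $\mathcal E$, $X^\perp(t)$ and $X^\perp(t-\tau_\alpha)$. If $\mathcal E^\perp$ is the component of $\mathcal E$ in $W_0^\perp\oplus W_0^\perp$, then

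$$X^\perp(t)=-\frac1{|H_0|}\sum_{h\in H_0}\big(hX(t)-X(t)\big),\qquad X^\perp(t-\tau_\alpha)=g^{-1}\big(\mathcal E^\perp+X^\perp(t)\big).$$

Thus (11) has the form (4) with $N=1$.

**Step 2. Stability.** At $\alpha_o$, the linearization on $U^\perp\oplus U^\perp$ is

$$\ddot y=S\dot y-y+\eta,\qquad\ddot\eta=-2S\dot\eta-2\eta+M\big(g\xi(t-\tau)-\xi\big),\qquad\ddot w'=-\dot w'-w'.$$

The last equation is stable. By the first equation, $\xi=(d/dt+\varepsilon)^3y$. Hence a joint eigenvector of $S$ and $g$, with eigenvalues $\nu>0$ and $\chi$, contributes the characteristic factor

$$P(\lambda)+M(1-\chi e^{-\lambda\tau})(\lambda+\varepsilon)^3,\tag{12}$$

where

$$P=(\lambda^2-\nu\lambda+1)(\lambda^2+2\nu\lambda+2)=\lambda^4+\nu\lambda^3+(3-2\nu^2)\lambda^2+2.$$

The auxiliary mode $\eta$ has changed the trace from $\nu$ to $-\nu$.

On $i\mathbb R\setminus\{0\}$ we have $\operatorname{Re}(P/\lambda^3)=\nu$. Since $\chi\ne1$, the set $\Lambda$ is bounded away from zero. So the function $\Phi=P/(\lambda+\varepsilon)^3$ satisfies $\operatorname{Re}\Phi=\nu+O(\varepsilon)$ uniformly on $\Lambda$. Also $\Phi-\lambda\to\nu-3\varepsilon$ at infinity.

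There are finitely many pairs $(\nu,\chi)$. Choose $\varepsilon$ small and then $M$ large. By Lemma 4.1, no factor (12) vanishes on $\operatorname{Re}\lambda\ge0$. Lemma 4.2 completes the proof. ∎

## 5. Conclusions

For a cyclic Jacobian with nonzero trace, and under the classical resonance and parity conditions, the sign of the trace decides whether Pyragas feedback can work with arbitrarily long delays. In the cube, the two types not stabilized at all couplings in [5] are those with a block of positive trace. At strong coupling they remain unstable near onset under all equivariant gains, for controls of any fixed order. Gains that break their symmetry stabilize them at every coupling with one delay.

The results on periodic solutions are local in $\alpha$, and the stabilizing gains may be large. We have not optimized the constant in Theorem 3.1. The cases of zero trace and of non-cyclic matrices with negative trace are not settled here.

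## 6. Appendix

Label the vertices of the cube by $(s_1,s_2,s_3)\in\{\pm1\}^3$, and regard vectors of $W$ as functions of the $s_j$. A square-free monomial of degree $k$ is an eigenvector of $\mathcal B$ with eigenvalue $-2k$. At the Hopf point $\alpha_o=k_oa$, it is an eigenvector of $C$ with eigenvalue $k_o-k$.

Up to conjugacy, each type in [5] is determined by the vector $\psi$ in Table 2, where $\zeta=e^{2\pi i/3}$. The group $H$ is the stabilizer of the line $\mathbb C\psi$, and $\varphi$ is defined by $h\psi=e^{2\pi i\varphi(h)}\psi$. In the table, "even" and "odd" refer to $s\mapsto-s$, and "symmetric" refers to permutations of the $s_j$.

**Table 2.** Critical vectors and fixed-point spaces.

| Type | $\psi$ | $W_0$ |
|---|---|---|
| ${}^-D_4^z,\ {}^+D_4^d,\ {}^-S_4^-$ | $s_3,\ \ s_1s_2,\ \ s_1s_2s_3$ | $\mathbb R\psi$ |
| ${}^-D_2^d,\ {}^+D_2^d$ | $s_1+s_2,\ \ (s_1+s_2)s_3$ | $\mathbb R\psi$ |
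| ${}^-\mathbb Z_4^c,\ {}^+\mathbb Z_4^c$ | $s_1+is_2,\ \ (s_1+is_2)s_3$ | span of $\operatorname{Re}\psi,\operatorname{Im}\psi$ |
| ${}^-D_3^z$ | $s_1+s_2+s_3$ | odd symmetric functions |
| ${}^-\mathbb Z_3^t$ | $s_1+\zeta s_2+\zeta^2s_3$ | odd functions |
| ${}^+D_3$ | $s_2s_3+s_3s_1+s_1s_2$ | even symmetric functions |
| ${}^+\mathbb Z_3^t$ | $s_2s_3+\zeta s_3s_1+\zeta^2s_1s_2$ | even functions |

Condition (3) and Table 1 follow by inspection. In every case $C|W_0$ has at most one positive eigenvalue and $\ell-\dim W_0\ge4$, so Theorem 3.4 applies.

For ${}^+D_3$ we have $q=2$ and $g=-I$. For ${}^+\mathbb Z_3^t$ we have $q=6$, and $-g$ can be taken to be a cyclic permutation of the $s_j$. In both cases $W_{-1}$ is spanned by $1$ and $s_2s_3+s_3s_1+s_1s_2$. Hence $d_{-1}=\sigma_{-1}=2$, and Theorem 3.3(i) gives the bounds in Corollary 3.5.

## References

1. K. Pyragas, Continuous control of chaos by self-controlling feedback, *Phys. Lett. A* 170 (1992) 421–428.
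2. B. Fiedler, V. Flunkert, P. Hövel, E. Schöll, Delay stabilization of periodic orbits in coupled oscillator systems, *Phil. Trans. R. Soc. A* 368 (2010) 319–341.
3. C. M. Postlethwaite, G. Brown, M. Silber, Feedback control of unstable periodic orbits in equivariant Hopf bifurcation problems, *Phil. Trans. R. Soc. A* 371 (2013) 20120467.
4. I. Schneider, *Equivariant Pyragas control*, Master's thesis, Freie Universität Berlin, 2014.
5. Z. Balanov, E. Hooton, W. Krawcewicz, D. Rachinskii, Non-invasive stabilization of periodic orbits in $O_4$-symmetrically coupled Van der Pol oscillators, arXiv preprint, 2016.
6. B. de Wolff, I. Schneider, Geometric invariance of determining and resonating centers: odd- and any-number limitations of Pyragas control, arXiv:2103.09168.
7. H. Kokame, K. Hirata, K. Konishi, T. Mori, Difference feedback can stabilize uncertain steady states, *IEEE Trans. Automat. Control* 46 (2001) 1908–1913.
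8. W. Just, E. Reibold, H. Benner, K. Kacperski, P. Fronczak, J. Hołyst, Limits of time-delayed feedback control, *Phys. Lett. A* 254 (1999) 158–164.
9. P. Hövel, E. Schöll, Control of unstable steady states by time-delayed feedback methods, *Phys. Rev. E* 72 (2005) 046203.
10. S. Yanchuk, M. Wolfrum, P. Hövel, E. Schöll, Control of unstable steady states by long delay feedback, *Phys. Rev. E* 74 (2006) 026201.
11. B. Fiedler, Time-delayed feedback control: qualitative promise and quantitative constraints, *Proc. ENOC*, 2008.
12. G. Brown, C. M. Postlethwaite, M. Silber, Time-delayed feedback control of unstable periodic orbits near a subcritical Hopf bifurcation, arXiv:1006.3479.
13. B. de Wolff, Equivariant Pyragas control of discrete waves, arXiv:2210.02211.
14. I. Schneider, M. Bosewitz, Eliminating restrictions of time-delayed feedback control using equivariance, *Discrete Contin. Dyn. Syst.* 36 (2016) 451–467.
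15. S. M. Meerkov, Principle of vibrational control: theory and applications, *IEEE Trans. Automat. Control* 25 (1980) 755–762.
16. M. Golubitsky, I. Stewart, Hopf bifurcation in the presence of symmetry, *Arch. Rational Mech. Anal.* 87 (1985) 107–165.
17. K. L. Cooke, P. van den Driessche, On zeroes of some transcendental equations, *Funkcial. Ekvac.* 29 (1986) 77–90.
18. J. S. Geronimo, P. Iliev, G. Knese, Polynomials with no zeros on a face of the bidisk, arXiv:1301.3510.
19. B. Fiedler, V. Flunkert, M. Georgi, P. Hövel, E. Schöll, Refuting the odd-number limitation of time-delayed feedback control, *Phys. Rev. Lett.* 98 (2007) 114101.
20. O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel, H.-O. Walther, *Delay Equations: Functional-, Complex-, and Nonlinear Analysis*, Springer, 1995.
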